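# The Size of Scenario Trees for the Risk of Income Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pflug–Ruszczyński risk of an income stream is computed by a linear program on a scenario tree. We determine, up to constant factors, how many scenarios a tree needs in the worst case to reproduce the risk of all nonnegative portfolios of $n$ streams with accuracy $\varepsilon$, measured relative to the portfolio's largest absolute incomes. The horizon $T\ge2$ and the prices are fixed, the price inequalities are strict, $\varepsilon$ is small, and $n$ is at least a constant times $\varepsilon^{-2}$.

For unrestricted trees the answer is $n\varepsilon^{-4}$, whereas order $n\varepsilon^{-2}$ suffices for the static model based on the net present value. If the range of each income may be widened by at most a fixed factor $L\ge1$, the answer is $n\varepsilon^{-2-2\lceil (T-1)/L\rceil}$. In particular, conditional Monte Carlo sampling has the optimal order among all methods which do not widen the ranges.

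The lower bounds apply even to trees designed with full knowledge of the distribution. They rest on a stability theorem which recovers the structure of a tree from the approximate risks of portfolios of lottery tickets.

## 1 Motivation

A multiperiod decision model is usually made finite by placing its uncertainty on a scenario tree. The modeller has much freedom here. Scenarios may be sampled, deleted, merged, or constructed to match moments (see [2]). It is natural to ask how small the best tree can be.

We study this question for the risk measure of Pflug and Ruszczyński [10]. They evaluate it by a linear program whose size is proportional to the number of nodes. They use it to select a portfolio of $n$ income streams, and compare the result with a static model based on the net present value. The dynamic model rewards advance information about incomes. Our aim is to find what this feature costs in scenarios.

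Much is known about trees obtained by conditional sampling. Shapiro [14] gave upper bounds which grow exponentially with the horizon, and Reaiche [11] proved a comparable lower bound for that method. For nested expectations, the upper bounds are of order $n\varepsilon^{-4}$ with two levels [4] and $\varepsilon^{-2T}$ with $T$ levels [13], up to logarithms. The multilevel estimators of [13] are cheaper, but they use signed combinations and need not preserve convexity. Trees which are close in the nested distance are constructed in [8]. The one-period question is related to the approximation of zonoids by zonotopes [1, 12].

These results leave open whether a tree tailored to the given streams and the given risk measure can be much smaller than a sampled one. We are not aware of an earlier sharp lower bound of this kind for a multiperiod risk measure.

Let $N_L(n,\varepsilon)$ be the number of scenarios needed in the worst case when income ranges may be widened by the factor $L\in[1,\infty]$ (Definition 1). For fixed $T\ge2$, fixed $L$ and fixed prices satisfying the strict inequalities (4), we prove that

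$$
N_L(n,\varepsilon)\asymp
\begin{cases}
n\,\varepsilon^{-2-2\lceil (T-1)/L\rceil}, & L<\infty,\\
n\,\varepsilon^{-4}, & L=\infty,
\end{cases}
\tag{1}
$$

whenever $\varepsilon$ is small and $n\ge C\varepsilon^{-2}$. All constants depend only on $T$, $L$ and the prices. We make no claim of sharpness for smaller $n$.

The upper bounds follow from a variant of conditional sampling. The lower bounds are the main contribution, and they come from a simple example. Suppose that the streams are tickets in a lottery, and that two favourite tickets are announced one period before the draw. To represent the announcement, a tree needs about $n\varepsilon^{-2}$ nodes. To represent the draw, each of these nodes needs about $\varepsilon^{-2}$ successors. The difficulty is that a competing tree need not look like a lottery at all: its incomes may be arbitrary vectors. We show that accuracy forces it to be close to a weighted collection of lotteries.

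Section 2 collects one-period facts, and section 3 contains the definitions and the upper bound. The stability theorem is proved in section 4 and applied to the lottery with favourites in section 5. Section 6 gives the lower bounds, and section 7 gives examples.

## 2 The one-period case

All random incomes in this paper take finitely many values. For $0<\beta<1$ put

$$
\rho_\beta(z)=\beta z^++(1-\beta)z^-,\qquad D_\beta(Y)=\min_a\mathbb E\rho_\beta(Y-a).
$$

The minimizers are the $\beta$-quantiles, that is, the numbers $a$ with $\mathbb P(Y<a)\le\beta\le\mathbb P(Y\le a)$. We have $D_\beta(Y)=\beta(\mathbb EY-\mathrm{CV@R}_\beta(Y))$, so the static risk measure of [10] is a multiple of $D_\beta$.

The functional $D_\beta$ is subadditive, positively homogeneous and unaffected by adding constants. Moreover,

$$
|D_\beta(Y)-D_\beta(Y')|\le\mathbb E|Y-Y'|,\qquad D_\beta(-Y)=D_{1-\beta}(Y).
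$$

If $\beta_*\le\beta\le1-\beta_*$, then

$$
\beta_*|z|\le\rho_\beta(z)\le|z|,\qquad D_\beta(-Y)\ge\beta_*D_\beta(Y).\tag{2}
$$

If $F$ is the distribution function of $Y$, then $\mathbb E\rho_\beta(Y-a)=(1-\beta)\int_{-\infty}^aF+\beta\int_a^\infty(1-F)$. Choosing $a$ to be a quantile gives

$$
D_\beta(Y)=\int\varphi_\beta(F(u))\,du,\qquad 
\varphi_\beta(p)=\tfrac12\big(\beta+(1-2\beta)p-|p-\beta|\big).\tag{3}
$$

The following sampling estimates are standard.

**Lemma 1** *(i) Let $\hat Y$ have the empirical distribution of $m$ independent copies of $Y$. The expectation of $D_\beta(\hat Y)$ differs from $D_\beta(Y)$ by at most $\|Y\|_\infty/\sqrt m$.*

*(ii) Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$. Let $f_1,\dots,f_m$ be independent copies of a random function $f$ with $f(0)=0$ and $|f(x)-f(y)|\le\|x-y\|$. Then, with an absolute constant $C$,*

$$
\mathbb E\sup_{\|x\|\le1}\Big|\frac1m\sum_if_i(x)-\mathbb Ef(x)\Big|\le C\sqrt{n/m}.
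$$

**Proof.** (i) The function $\varphi_\beta$ is 1-Lipschitz. The empirical distribution function has mean absolute error at most $1/(2\sqrt m)$, and no error outside $[-\|Y\|_\infty,\|Y\|_\infty]$. Apply (3).

(ii) By Hoeffding's inequality, the centered average has subgaussian increments of scale $\|x-y\|/\sqrt m$. The unit ball is covered by $(3/u)^n$ balls of radius $u\le1$. Dudley's inequality [15, Section 8.1] bounds the expectation by a constant times $m^{-1/2}\int_0^1\sqrt{n\log(3/u)}\,du$. ∎

Suppose that $Y(x)$ is linear in $x\in\mathbb R^n$. Apply (ii) to $\rho_\beta(Y(x)-a)$ with the seminorm $\|Y(x)\|_\infty+|a|$. Both the true and the empirical quantiles satisfy $|a|\le\|Y(x)\|_\infty$. Hence sampling $m$ scenarios approximates $D_\beta(Y(x))$, uniformly over $\|Y(x)\|_\infty\le1$, with expected error $O(\sqrt{n/m})$. In particular, $O(n\varepsilon^{-2})$ scenarios suffice for the static model, where $Y(x)$ is the net present value.

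## 3 Approximation of multiperiod income streams

We recall the model of [10]. A stream $I=(I_1,\dots,I_T)$ is adapted to a finite tree of height $T$. The commitment $a_t$ is chosen at time $t-1$. Starting from $K_0=0$, the surplus and the shortfall are

$$
K_t=(K_{t-1}+I_t-a_t)^+,\qquad M_t=(K_{t-1}+I_t-a_t)^-.
$$

The risk is

$$
\mathcal R(I)=\sum_tc_t\mathbb EI_t-\max_a\mathbb E\Big[\sum_t(c_ta_t-q_tM_t)+dK_T\Big].
$$

Put $c_{T+1}=d$. Throughout, we assume the strict form of the price conditions of [10]:

$$
0\le c_{t+1}<c_t<q_t,\qquad t=1,\dots,T.\tag{4}
$$

Define

$$
\kappa_t=q_t-c_{t+1},\qquad \beta_t=\frac{c_t-c_{t+1}}{\kappa_t},\qquad \beta_*=\min_t\min(\beta_t,1-\beta_t).
$$

A node $v$ has a stage $t(v)$ and a probability $p_v>0$. Its successors $i$ have conditional probabilities $p_{i|v}$. We write $I|v$ for the income at a random successor of $v$. A scenario is a path from the root to a leaf.

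The next representation is known (see [9]). We include the short proof.

**Lemma 2** *With the sum taken over the nonterminal nodes,*

$$
\mathcal R(I)=\sum_v\kappa_{t(v)+1}\,p_v\,D_{\beta_{t(v)+1}}(I|v).
$$

**Proof.** The substitution $a_t'=a_t-K_{t-1}$ is a bijection of the admissible commitment sequences. Since $a_t=K_{t-1}+I_t-K_t+M_t$, the expression in square brackets equals

$$
\sum_t\big(c_tI_t-(c_t-c_{t+1})K_t-(q_t-c_t)M_t\big)
=\sum_t\big(c_tI_t-\kappa_t\rho_{\beta_t}(I_t-a_t')\big).
$$

We can now optimize separately at each node. ∎

A *model* consists of $n$ streams $I^1,\dots,I^n$ on a finite tree of height $T$. The portfolio $x$ has the income $I(x)=\sum_jx_jI^j$.

**Definition 1** A model $\tilde I$, on any tree of height $T$, is an *$\varepsilon$-approximation* of $I$ if

$$
\big|\mathcal R(\tilde I(x))-\mathcal R(I(x))\big|\le\varepsilon\sum_t\kappa_t\|I_t(x)\|_\infty\qquad\text{for all }x\ge0.\tag{5}
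$$

For $1\le L<\infty$, it is *$L$-admissible* if, for all $t$ and $j$, the range (maximum minus minimum) of $\tilde I_t^j$ is at most $L$ times the range of $I_t^j$. Every model is $\infty$-admissible. The number $N_L(n,\varepsilon)$ is the least $N$ such that every model with $n$ streams has an $L$-admissible $\varepsilon$-approximation with at most $N$ scenarios.

Sampling, deleting scenarios and replacing incomes by conditional means all give 1-admissible trees. Since $\mathcal R(I(x))\le\sum_t\kappa_t\|I_t(x)\|_\infty$, a relative error of $\varepsilon$ in the risk implies (5). Our lower bounds therefore hold for relative error as well.

Put $k=\lceil(T-1)/L\rceil$ for finite $L$, and $k=1$ for $L=\infty$.

**Theorem 1** *For $T\ge2$ and $0<\varepsilon<1$ we have $N_L(n,\varepsilon)\le Cn\varepsilon^{-2-2k}$, where $C$ depends only on $T$. The approximation can be chosen to preserve all the means $\mathbb EI_t^j$.*

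**Proof.** Give the new root $m_0$ equally likely successors, and generate their subtrees independently as follows. Sample a first-stage node of the original tree. Choose a uniformly random set of $k$ *active* periods from $\{2,\dots,T\}$. In an active period, give each node $m=\lceil4\varepsilon^{-2}\rceil$ equally likely successors, sampled independently from its original conditional distribution. In any other period, sample just one successor. Multiply all incomes of periods $2,\dots,T$ by $\gamma=(T-1)/k\le L$. The resulting tree is $L$-admissible and has $m_0m^k$ scenarios.

Fix $t\ge2$. By Lemma 2, the contribution of period $t$ to the risk is $\kappa_t$ times an average of $m_0$ independent, identically distributed functions of $x$. They vanish at zero and are $\gamma$-Lipschitz for the seminorm $\|I_t(x)\|_\infty$. Period $t$ is active with probability $1/\gamma$. Thus Lemma 1(i) bounds the bias of the average by $(\varepsilon/2)\|I_t(x)\|_\infty$.

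Lemma 1(ii) bounds the expected uniform fluctuation on the unit ball of this seminorm by $C\gamma\sqrt{n/m_0}$. Period 1 is covered by the last paragraph of section 2. If $m_0$ is a sufficiently large multiple of $T^4n\varepsilon^{-2}$, these $T$ expectations sum to at most $\varepsilon/2$. Some realization then satisfies (5).

Finally, add constants to the incomes to restore their means. This changes neither risks nor ranges. ∎

## 4 Properties of approximating trees

A *lottery* consists of a finite set $\mathcal J$ of tickets and a random probability vector $\pi$ on $\mathcal J$, taking finitely many values. The vector $\pi$ is announced at time $t-1$, and a winner is drawn from it at time $t$. Stream $j$ pays 1 at time $t$ if ticket $j$ wins, and pays nothing otherwise. Put $\bar\pi=\mathbb E\pi$ and $\beta=\min(\beta_t,1-\beta_t)$, and define

$$
G(x)=\mathbb E\,D_\beta(x|\pi).
$$

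Here $x|\pi$ is the random variable which equals $x_j$ with probability $\pi(j)$.

A *node system* is a finite family of nodes $v$. Each has a weight $\omega_v>0$, a level $\beta_v\in[\beta_*,1-\beta_*]$, a finite probability space of successors, and a random variable $Y_v(x)$ on this space which is linear in $x\in\mathbb R^{\mathcal J}$. Write

$$
r_v(x)=D_{\beta_v}(Y_v(x)),\qquad \tilde G(x)=\sum_v\omega_vr_v(x).
$$

We study node systems satisfying

$$
|\tilde G(x)-G(x)|\le\varepsilon\qquad\text{for all }x\in[-1,1]^{\mathcal J}.\tag{6}
$$

An $\varepsilon$-approximation of a model containing the lottery gives such a system, with $\varepsilon$ multiplied by a constant. To see this, suppose first that $\beta_t\le1/2$. Use Lemma 2 with $\omega_v=\kappa_{t(v)+1}p_v/\kappa_t$. Then (5) gives the bound in (6) on $[0,1]^{\mathcal J}$. Since $G(\mathbf 1)=0$, we have $\tilde G(\pm\mathbf 1)\le\varepsilon/\beta_*$ by (2). Consequently,

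$$
G(x+\mathbf 1)=G(x),\qquad |\tilde G(x+\mathbf 1)-\tilde G(x)|\le\varepsilon/\beta_*.
$$

By homogeneity, the error on $[-1,1]^{\mathcal J}$ is at most $(2+1/\beta_*)\varepsilon$. If $\beta_t>1/2$, make the same extension and then replace $x$ by $-x$.

We assume that $\mathcal J$ is partitioned into *blocks* $\Gamma_1,\dots,\Gamma_b$ such that always $\pi(\Gamma_\ell)\le\beta/2$. A set is *small* if it lies in one block. If $x$ is supported on two blocks, zero is a $\beta$-quantile of $x|\pi$, and so

$$
G(x)=\sum_j\bar\pi(j)\rho_\beta(x_j).\tag{7}
$$

For a function $f$ on the arcs $(v,i)$, put $\|f\|=\sum_v\omega_v\mathbb E_v|f|$, where $\mathbb E_v$ averages over the successors of $v$. We write $f\approx f'$ if $\|f-f'\|=O(\varepsilon)$. In this section the implied constants depend only on $\beta_*$ and $b$. In particular, they are uniform over sets of tickets. A *node function* is a function which depends only on $v$.

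We identify a set $S$ with its indicator vector. Choose a $\beta_v$-quantile $Q_v(S)$ of $Y_v(S)$ and put $\bar Y(S)=Y(S)-Q(S)$. Thus $r_v(S)=\mathbb E_v\rho_{\beta_v}(\bar Y(S))$. For disjoint small sets $S,S'$, relations (6) and (7) give

$$
\sum_v\omega_v\big[r_v(S)+r_v(S')-r_v(S\cup S')\big]\le3\varepsilon,\tag{8}
$$

and every term in this sum is nonnegative.

**Lemma 3** *Assume (6). For each partition $\mathcal S$ of $\mathcal J$ into at most $b+1$ small sets, there is a node function $s$ such that*

$$
\sum_{S\in\mathcal S}\bar Y(S)^+\approx s^+,\qquad \sum_{S\in\mathcal S}\bar Y(S)^-\approx s^-.
$$

**Proof.** At every level,

$$
\rho(y)+\rho(z)-\rho(y+z)=\tfrac12(|y|+|z|-|y+z|)\ge y^+\wedge z^-.
$$

Since $r_v(S\cup S')\le\mathbb E_v\rho_{\beta_v}(\bar Y(S)+\bar Y(S'))$, inequality (8) implies $\bar Y(S)^+\wedge\bar Y(S')^-\approx0$ for distinct members of $\mathcal S$. The two sums in the statement, say $P$ and $P'$, therefore satisfy $P\wedge P'\approx0$.

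Put $s=Q(\mathcal J)-\sum_{S}Q(S)$. Then $P-P'-s=\bar Y(\mathcal J)$. This is $\approx0$ by (2), because $\tilde G(\mathbf 1)\le\varepsilon$. Now use $P=(P-P')^++P\wedge P'$ and the corresponding identity for $P'$. ∎

The next lemma is an $L^1$ relative of the Friedgut–Kalai–Naor theorem [3]. The device of splitting a sum into two independent parts is familiar from [5]. Related results on operators which almost preserve disjointness are in [7].

**Lemma 4** *Let $z\in\mathbb R^{\mathcal J}$ and let $J$ maximize $|z_j|$. Put $z(S)=\sum_{j\in S}z_j$ and $\Delta(S)=|z(S)|\wedge|z(\mathcal J\setminus S)|$. If $U$ is a uniformly random subset of $\mathcal J$, then for every $S$*

$$
|z(S)-z(\mathcal J)1_S(J)|\le C\big(\Delta(S)+\mathbb E\Delta(U)+\mathbb E\Delta(U\cap S)+\mathbb E\Delta(U\setminus S)\big),
$$

*where $C$ is an absolute constant.*

**Proof.** Put $\sigma^2=\sum_{j\ne J}z_j^2$. The variable $W=z(U)-z(\mathcal J\setminus U)$ is a sum with independent random signs, and

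$$
2\Delta(U)=\big||W|-|z(\mathcal J)|\big|.
$$

Order the coordinates by decreasing modulus, and split $W=W_1+W_2$ according to odd and even positions. Each part has variance at least $\sigma^2/2$.

The variable $W_1-W_2$ has the same distribution as $W$, and their moduli differ by $2(|W_1|\wedge|W_2|)$. Hence $\mathbb E(|W_1|\wedge|W_2|)\le2\mathbb E\Delta(U)$. Since $\mathbb EW_i^4\le3(\mathbb EW_i^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(|W_i|\ge\sigma/2)\ge1/12$. By independence, $\sigma\le576\,\mathbb E\Delta(U)$.

Suppose that $J\notin S$, and put $u=z(S)$. Let $\psi$ be the distance from the set $\{0,z(\mathcal J)\}$. Then $\psi(u)=\Delta(S)$. Since $\mathbb E|z(U\cap S)-u/2|\le\sigma$, we also have

$$
\psi(u/2)\le\mathbb E\Delta(U\cap S)+\sigma.
$$

Finally, $|u|\le2\psi(u)+2\psi(u/2)$. This is clear if zero is a nearest point to $u$ or to $u/2$. Otherwise both have the nearest point $z(\mathcal J)$, and the triangle inequality applies.

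If $J\in S$, apply the same argument to the complement of $S$. ∎

We can now show that an accurate node system is, up to signs and translations, close to a collection of scaled lotteries. The loss is linear in $\varepsilon$ and does not depend on the number of tickets or nodes.

**Theorem 2** *Assume (6) and the block condition above, and suppose that $\beta_v\in[\beta,1-\beta]$ for all $v$. Then there are scales $s_v\ge0$ and labels $J(v,i)\in\mathcal J$ with the following properties. After a change of sign of some of the maps $Y_v$, every $Y(S)$ is $\approx s1_S(J)$ up to a node function. If $w_v=\omega_vs_v$ and $\pi_v$ is the distribution of the label at $v$, then for all $S\subseteq\mathcal J$*

$$
\sum_vw_v\pi_v(S)=\bar\pi(S)+O(\varepsilon),\tag{9}
$$

$$
\sum_vw_v|\pi_v(S)-\beta|=\mathbb E|\pi(S)-\beta|+O(\varepsilon).\tag{10}
$$

*If every $Y_v(\{j\})$ has range at most $L$, the scales can be chosen with $s_v\le L$.*

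**Proof.** *Step 1: signs.* Apply Lemma 3 to the partition into blocks. Wherever $s_v<0$, replace $(Y_v,Q_v,\beta_v)$ by $(-Y_v,-Q_v,1-\beta_v)$. This preserves $r_v$ and all the assumptions. We then have

$$
s\ge0,\qquad \bar Y(\Gamma_\ell)^-\approx0,\qquad \sum_\ell\bar Y(\Gamma_\ell)\approx s.\tag{11}
$$

We claim that $\bar Y(S)^-\approx0$ for every small $S$. Let $S$ lie in the block $\Gamma$, and put $S'=\Gamma\setminus S$. Apply Lemma 3 with $\Gamma$ split into $S$ and $S'$, and call the resulting node function $s'$. This proves the claim on the nodes where $s'\ge0$.

Restrict all sums to the remaining nodes. There, the positive part of $\bar Y(\Gamma_\ell)$ is $\approx0$ for each block other than $\Gamma$. By (11), $\bar Y(\Gamma)\approx s$. As $s$ is constant at each node, $\sum\omega_vr_v(\Gamma)=O(\varepsilon)$. The terms of (8) are nonnegative, so also $\sum\omega_vr_v(S)=O(\varepsilon)$. By (2), $\bar Y(S)\approx0$ on these nodes, which proves the claim.

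*Step 2: a linear centering.* Keep the notation $\Gamma=S\cup S'$. The expression $e=\bar Y(S)+\bar Y(S')-\bar Y(\Gamma)$ is a node function. Since $\rho_{\beta_v}(z)=\beta_vz+z^-$, the bracket in (8) equals

$$
\beta_ve_v+\mathbb E_v\big[\bar Y(S)^-+\bar Y(S')^--\bar Y(\Gamma)^-\big].
$$

Step 1 therefore gives $e\approx0$.

Let $\mathbb E_v^\Gamma$ denote expectation at $v$ conditional on $\bar Y(\Gamma)\le0$. This event has probability at least $\beta_v$. Put $u=\mathbb E^\Gamma\bar Y(S)$ and $u'=\mathbb E^\Gamma\bar Y(S')$. Their negative parts are $\approx0$, and $u+u'\le e$. Thus $u\approx0$.

For $j$ in a block $\Gamma$, define

$$
Z_j=Y(\{j\})-\mathbb E^\Gamma Y(\{j\}),
$$

and put $Z(S)=\sum_{j\in S}Z_j$ for all $S$. The difference $Z(S)-Y(S)$ is always a node function. For small $S$ we have just shown that $Z(S)=\bar Y(S)-u\approx\bar Y(S)$. Using (6), (7) and (11), and adding over the blocks, we obtain for every $S$

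$$
Z(S)^-\approx0,\qquad Z(\mathcal J)\approx s,\qquad 
\sum_v\omega_v\beta_v\mathbb E_vZ(S)=\beta\bar\pi(S)+O(\varepsilon).\tag{12}
$$

*Step 3: disjointness.* Let $S,S'$ be any disjoint small sets. For $y,y'\ge0$,

$$
\rho_{\beta_v}(y-y')=\beta_vy+\frac{1-\beta}{\beta}\,\beta_vy'-\frac{\beta_v-\beta}{\beta}\,y'-y\wedge y'.
$$

Take $y=Z(S)^+$ and $y'=Z(S')^+$. By (12),

$$
\tilde G(1_S-1_{S'})\le\beta\bar\pi(S)+(1-\beta)\bar\pi(S')
-\sum_v\omega_v\frac{\beta_v-\beta}{\beta}\mathbb E_vy'-\|y\wedge y'\|+O(\varepsilon).
$$

By (7), the first two terms add up to $G(1_S-1_{S'})$. Both subtracted terms are nonnegative, so (6) shows that each is $O(\varepsilon)$.

Taking $S=\emptyset$ and letting $S'$ run through the blocks gives

$$
\sum_v\omega_vs_v(\beta_v-\beta)=O(\varepsilon).\tag{13}
$$

Splitting an arbitrary $S$ and its complement into small sets gives

$$
|Z(S)|\wedge|Z(\mathcal J\setminus S)|\approx0.
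$$

*Step 4: labels.* On each arc let $J$ maximize $|Z_j|$. Apply Lemma 4 on every arc and take norms. The last estimate is uniform in $S$, so it can be averaged over $U$. We obtain

$$
Z(S)\approx Z(\mathcal J)1_S(J)\approx s1_S(J).\tag{14}
$$

Relation (9) follows from (12)–(14). By (3), (13) and (14),

$$
\tilde G(\mathcal J\setminus S)=\sum_vw_v\varphi_\beta(\pi_v(S))+O(\varepsilon),
$$

while $G(\mathcal J\setminus S)=\mathbb E\varphi_\beta(\pi(S))$. Relation (9) controls the affine part of $\varphi_\beta$, and subtracting it leaves (10).

For the last assertion, (14) gives $Z(U)1_{\{J\notin U\}}\approx0$ for each set $U$. The average of this expression over all $U$ is $(Z(\mathcal J)-Z_J)/4$. Hence $s\approx Z_J$. The range condition and the definition of $Z_j$ give $|Z_J|\le L$. Thus $s\approx s\wedge L$, and we may replace $s$ by $s\wedge L$. ∎

## 5 A lottery with advance information

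Let $\mathcal J$ be the union of three disjoint sets $A,B,\Lambda$, each of size $h\ge4/\beta_*$. Fix $0<\alpha\le\beta_*/4$ and put $\lambda=1-2\alpha$. The announcement is a uniformly random pair of *favourites* in $A\times B$. Each favourite wins with probability $\alpha$. With probability $\lambda$, the winner is uniform in $\Lambda$.

As blocks we take $A\cup B$ and $\lceil4/\beta_*\rceil$ nearly equal parts of $\Lambda$. Each has probability at most $\beta_*/2$, and $b$ depends only on $\beta_*$. Constants may now also depend on $\alpha$.

We use a standard consequence of Hölder's inequality. If $X=\sum_jy_j\eta_j$, where the $\eta_j$ are independent, centered, bounded in modulus by 1 and of variance $\sigma^2$, then

$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sigma^3}{\sqrt3}\|y\|_2.\tag{15}
$$

**Lemma 5** *Let a node system satisfy the assumptions of Theorem 2 for this lottery, with $h\ge\varepsilon^{-2}$. Put $\delta=C_1\varepsilon$, and call an arc $(v,i)$ thin if*

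$$
w_v\le\delta^2/h\qquad\text{and}\qquad p_{i|v}\le\delta^2.
$$

*For a sufficiently large constant $C_1$ and all sufficiently small $\varepsilon$,*

$$
\sum_{(v,i)\ \mathrm{thin}}w_vp_{i|v}\ge1-3\alpha.
$$

**Proof.** *Step 1: the draw.* Let $U_\theta$ contain each element of $\Lambda$ independently with probability $\theta$. For $H\subseteq A\cup B$,

$$
\mathbb E|\pi(H\cup U_\theta)-\pi(H)-\lambda\theta|\le h^{-1/2}\le\varepsilon.
$$

For the two choices $(H,\theta)=(\emptyset,\beta/\lambda)$ and $(A,(\beta-\alpha)/\lambda)$, we always have $\pi(H)+\lambda\theta=\beta$. In both cases, averaging (10) gives

$$
\sum_vw_v\,\mathbb E|\pi_v(H\cup U_\theta)-\beta|=O(\varepsilon).
$$

Jensen's inequality, applied to the two choices in turn, yields

$$
\sum_vw_v\big(|\pi_v(\Lambda)-\lambda|+|\pi_v(A)-\alpha|+|\pi_v(B)-\alpha|\big)=O(\varepsilon).\tag{16}
$$

In the first choice $\beta\le\theta\le2/3$. Centering $\pi_v(U_\theta)$ and applying (15), we also get

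$$
\sum_vw_v\sigma_v=O(\varepsilon),\qquad\text{where }\ \sigma_v^2=\sum_{j\in\Lambda}\pi_v(j)^2.\tag{17}
$$

*Step 2: the favourites.* Let $f_v$ and $g_v$ be the normalized restrictions of $\pi_v$ to $A$ and $B$, chosen arbitrarily if the corresponding mass is zero. Put $\pi_v'=\alpha f_v+\alpha g_v$. By (10), (16) and (17), uniformly in $H\subseteq A\cup B$ and $\theta\in[0,1]$,

$$
\sum_vw_v|\pi_v'(H)+\lambda\theta-\beta|=\mathbb E|\pi(H)+\lambda\theta-\beta|+O(\varepsilon).
$$

We integrate over $\theta$. For $0\le u\le2\alpha$ we have $0\le\beta-u\le\lambda$, and therefore

$$
\int_0^1|u+\lambda\theta-\beta|\,d\theta=\frac{(\beta-u)^2+(\lambda-\beta+u)^2}{2\lambda}.
$$

This is a quadratic in $u$ with leading coefficient $1/\lambda$. Its constant and linear terms are controlled by (9) and (16). Consequently,

$$
\sum_vw_v\pi_v'(H)^m=\mathbb E[\pi(H)^m]+O(\varepsilon),\qquad m=1,2.\tag{18}
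$$

For $S\subseteq A$, the variable $\pi(S)/\alpha$ takes only the values 0 and 1. Thus (18) gives

$$
\sum_vw_vf_v(S)(1-f_v(S))=O(\varepsilon).
$$

The average of $f_v(S)(1-f_v(S))$ over all $S\subseteq A$ is $(1-\|f_v\|_2^2)/4$, which is at least $(1-\max_jf_v(j))/4$. So each $f_v$ can be replaced by a point mass at some $j_v\in A$, with total weighted $\ell_1$ error $O(\varepsilon)$. In the same way, $g_v$ can be replaced by a point mass at some $j_v'\in B$.

Let $W(j,j')$ be the sum of $w_v$ over the nodes with $(j_v,j_v')=(j,j')$. Apply (18) with $m=2$ to $S\cup S'$, $S$ and $S'$, and subtract. This gives

$$
\sum_{j\in S,\ j'\in S'}\big(W(j,j')-h^{-2}\big)=O(\varepsilon)\qquad(S\subseteq A,\ S'\subseteq B).\tag{19}
$$

*Step 3: counting weights.* We follow the argument behind Littlewood's mixed-norm inequality [6]. By (19), for every vector of signs $\eta$,

$$
\sum_j\Big|\sum_{j'}\big(W(j,j')-h^{-2}\big)\eta_{j'}\Big|=O(\varepsilon).
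$$

Let $u_j$ be the sum of row $j$ of $W$, and let $y_j$ be its Euclidean norm. First take $\eta=\mathbf 1$. Then average over random signs and use (15). We obtain

$$
\sum_j|u_j-1/h|=O(\varepsilon),\qquad \sum_jy_j\le O(\varepsilon)+h^{-1/2}=O(\varepsilon).
$$

The entries of row $j$ which exceed $\delta^2/h$ have sum at most

$$
\min(u_j,\ hy_j^2/\delta^2)\le|u_j-1/h|+y_j/\delta.
$$

Every node with $w_v>\delta^2/h$ contributes to such an entry. These nodes therefore have total weight $O(\varepsilon+\varepsilon/\delta)$.

At a node $v$, the successors with a label in $\Lambda$ and with $p_{i|v}>\delta^2$ have total probability at most $\min(1,\sigma_v^2/\delta^2)\le\sigma_v/\delta$. By (16) and (17), the thin arcs carry weight at least $\lambda-O(\varepsilon+1/C_1)$. The implied constant does not depend on $C_1$, so the assertion follows. ∎

## 6 Lower bounds for mean–risk models

In this section the constants depend only on $T$, $L$ and the prices.

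**Theorem 3** *Suppose that (4) holds, $T\ge2$ and $1\le L<\infty$. There is a constant $C$ such that, for $0<\varepsilon\le1/C$ and $n\ge C\varepsilon^{-2}$,*

$$
N_L(n,\varepsilon)\ge C^{-1}n\,\varepsilon^{-2-2\lceil(T-1)/L\rceil}.
$$

**Proof.** Since $(T-1)/L>k-1$, we can fix $0<\alpha\le\beta_*/4$ so that

$$
\zeta=(T-1)(1-4\alpha)/L-(k-1)>0.
$$

For each $t=2,\dots,T$, take an independent copy of the lottery of section 5, with its own tickets and with the draw at time $t$. Let $h=\lfloor n/(3(T-1))\rfloor$, and set any unused streams to zero.

Consider an $L$-admissible $\varepsilon$-approximation. The tickets of lottery $t$ have constant incomes in all other periods, and admissibility preserves this. Hence only nodes of stage $t-1$ contribute to their risk. These nodes form a system with $\omega_v=p_v$ and $\beta_v=\beta_t$. Theorem 2 and Lemma 5 apply, with $s_v\le L$ and with a common $\delta=O(\varepsilon)$ for all $t$.

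Call an arc *good* if it is thin and $s_v\ge\alpha$. At each stage, the nodes with $s_v<\alpha$ have total weight $\sum w_v\le\alpha$. So in each period $t\ge2$ the good arcs carry weight at least $1-4\alpha$, and their total probability is at least $(1-4\alpha)/L$.

Let $X$ be the number of good arcs on a random scenario. Then $X\le T-1$ and $\mathbb EX\ge k-1+\zeta$, whence

$$
\mathbb P(X\ge k)\ge\zeta/(T-1).
$$

On a scenario with $X\ge k$, the first good arc starts at a node with $p_v=w_v/s_v\le\delta^2/(\alpha h)$. Each good arc multiplies the probability by at most $\delta^2$. The scenario thus has probability at most $\delta^{2+2k}/(\alpha h)$. There must be at least $\zeta\alpha h\,\delta^{-2-2k}/(T-1)$ such scenarios. ∎

An unrestricted tree may move incomes to other periods, or attach enormous incomes to unlikely nodes. The weights $w_v$ account for both. Only the root needs a separate argument, since its level may violate the assumption of Theorem 2.

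**Theorem 4** *Suppose that (4) holds and $T\ge2$. There is a constant $C$ such that, for $0<\varepsilon\le1/C$ and $n\ge C\varepsilon^{-2}$,*

$$
N_\infty(n,\varepsilon)\ge C^{-1}n\,\varepsilon^{-4}.
$$

**Proof.** Choose $\tau\in\{2,\dots,T\}$ with $\beta_\tau$ farthest from $1/2$, and put $\beta=\min(\beta_\tau,1-\beta_\tau)$. All nonterminal nodes other than the root then have levels in $[\beta,1-\beta]$.

Take $\nu=\lceil4b^2/\beta_*^4\rceil$ disjoint copies of the lottery of section 5, with $\alpha=\beta_*/4$ and $h=\lfloor n/(3\nu)\rfloor$. At time $\tau-1$, one copy is selected uniformly and announced together with its favourites. Only this copy holds a draw, at time $\tau$. Unused streams are zero.

Write $x=x^1+\dots+x^\nu$ according to the copies. An $\varepsilon$-approximation gives a node system with $\omega_v=\nu\kappa_{t(v)+1}p_v/\kappa_\tau$. As explained after (6),

$$
\tilde G(x)=\sum_{g=1}^\nu G(x^g)+O(\varepsilon)\qquad\text{whenever }\|x\|_\infty\le1.
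$$

In particular, its restriction to each copy satisfies (6) with error $O(\varepsilon)$. Each $r_v$ is subadditive, and the weight of the root 0 is a positive constant. Therefore

$$
r_0(x)\ge\sum_gr_0(x^g)-O(\varepsilon).\tag{20}
$$

We show that the root is negligible for at least one copy. Apply Lemma 3 to the blocks of copy $g$ and add its two conclusions. This gives a number $s_g\ge0$ with

$$
\mathbb E_0\Big|\sum_\ell|\bar Y(\Gamma_\ell^g)|-s_g\Big|=O(\varepsilon).\tag{21}
$$

Put $s=\min_gs_g$. We claim that $s=O(\varepsilon)$, and may assume $s>0$. In each copy choose a block $\Gamma^g$ which maximizes $\mathbb E_0|\bar Y(\Gamma^g)|$, and put $X_g=(s/s_g)\bar Y_0(\Gamma^g)$. Zero is a quantile of $X_g$ at the level $\beta_1$. By (2) and (21),

$$
\mathbb E_0(|X_g|-s)^+=O(\varepsilon),\qquad D_{\beta_1}(\pm X_g)\ge\beta_*^2s/b-O(\varepsilon).
$$

Apply (20) to $x^g=\eta_g(s/s_g)1_{\Gamma^g}$ and average over independent signs $\eta_g$. Truncating each $X_g$ at $\pm s$, we get

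$$
\nu\beta_*^2s/b-O(\varepsilon)\le\mathbb E_\eta\mathbb E_0\Big|\sum_g\eta_gX_g\Big|\le\sqrt\nu\,s+O(\varepsilon).
$$

Since $\nu\beta_*^2/b\ge2\sqrt\nu$, the claim follows.

Restrict attention to a copy with $s_g=s$. By (21), $r_0$ is $O(\varepsilon)$ on its blocks. By (8), the same holds on its small sets, and by subadditivity on all its subsets. Relation (2) and convexity extend the bound to the whole cube $[-1,1]^{\mathcal J}$. We may therefore delete the root from the node system and retain (6) with error $O(\varepsilon)$.

Lemma 5 now applies. Each thin arc has weight $w_vp_{i|v}\le\delta^4/h$, so there are at least $h/(2\delta^4)$ thin arcs. For $\delta<1$, each of them leaves a node with at least two successors. In any tree, the number of such arcs is at most twice the number of leaves. Hence there are at least $h/(4\delta^4)$ scenarios, with $\delta=O(\varepsilon)$. ∎

Theorems 1, 3 and 4 together prove (1).

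The lower bounds also apply to optimal values. Let $\mu(x)=\sum_tc_t\mathbb EI_t(x)$, and for a vector $\theta\in\mathbb R^n$ of purchase prices consider the mean–risk problem

$$
V(\theta)=\max_{x\in[0,1]^n}\big\{\mu(x)-\theta^{\mathsf T}x-\mathcal R(I(x))\big\}.
$$

By convex conjugacy, $\mathcal R(I(x))-\mu(x)=\sup_\theta\{-\theta^{\mathsf T}x-V(\theta)\}$ on the cube. Suppose that a tree has the correct means and gives every $V(\theta)$ within $\varepsilon\min_t\kappa_t$. It then gives the risk on $[0,1]^n$ with the same accuracy. This is all that the proofs above use from (5), so the same lower bounds hold for such trees.

## 7 Examples

**Example 1** The numerical examples of [10] use $T=3$, $c=(1,0.95,0.95^2)$, $q=1.2c$ and $d=0.93^2$. These prices satisfy (4). For small $\varepsilon$ and $n\ge C\varepsilon^{-2}$, the worst-case numbers of scenarios are as follows.

| Model | Scenarios |
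|---|---|
| Static, based on the net present value | $O(n\varepsilon^{-2})$ |
| Dynamic, $2\le L\le\infty$ | $\Theta(n\varepsilon^{-4})$ |
| Dynamic, $1\le L<2$ | $\Theta(n\varepsilon^{-6})$ |

Widening the ranges by any fixed factor below two does not improve the order. Once they may be doubled, no further freedom improves it.

**Example 2** For $T=2$, the model in Theorem 4 has $\nu h^2(h+2)$ scenarios. Its proof requires only that $\varepsilon$ be small and that $h\ge\varepsilon^{-2}$. At the accuracy $\varepsilon=h^{-1/2}$ it gives a lower bound of order $h^3$. Thus a two-period model with $n$ streams and order $n^3$ scenarios cannot be compressed by more than a constant factor at an accuracy of order $n^{-1/2}$.

**Example 3** For $L=1$, exponential growth already occurs for independent, identically distributed incomes, and the constant per period does not depend on $T$.

Suppose that $c_t-c_{t+1}$ and $q_t-c_t$ do not depend on $t$, so that $\kappa_t$ and $\beta_t$ are constant. In every period, let one of the same $n\ge\max(\varepsilon^{-2},4/\beta_*)$ tickets win, uniformly and independently. A 1-admissible $\varepsilon$-approximation gives a single node system, with $\omega_v=p_v/T$, for the uniform lottery. Theorem 2 applies with $s_v\le1$ and with constants depending only on $\beta_*$.

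By (9), $\sum_v\omega_v(1-s_v)=O(\varepsilon)$. Averaging (10) over random sets of density $\beta$ and using (15) gives $\sum_vw_v\|\pi_v\|_2=O(\varepsilon)$. Hence

$$
\sum_v\omega_v\|\pi_v\|_2\le C\varepsilon.
$$

The entropy of the successor of $v$ is at least the entropy of its label, which is at least $-2\log\|\pi_v\|_2$. If the tree has $N$ scenarios, the chain rule and Jensen's inequality give

$$
\log N\ge-2T\sum_v\omega_v\log\|\pi_v\|_2\ge-2T\log(C\varepsilon).
$$

So $N\ge(C\varepsilon)^{-2T}$.

Without the range restriction, $n$ scenarios reproduce the risk of this model exactly: hold one draw in period 1 and multiply the prize by $T$. The advance announcement in section 5 is what prevents this shortcut in Theorem 4.
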